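# Revising Horn Formulas with Logarithmic Dependence on the Number of Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

In theory revision with queries, a learner receives a formula with $m$ clauses over $n$ variables and must identify a target that is $d$ edits away from it. Goldsmith and Sloan (2005) revise depth-1 acyclic Horn formulas, under additions and deletions, with $O(dm^3\log n)$ membership and equivalence queries. We remove the restrictions on the formula and make the dependence on $m$ logarithmic. Acyclic Horn formulas of any depth can be revised in polynomial time with $O(d(d+\log m)(d+\log n))$ queries, using Horn hypotheses with at most $m+d^2$ clauses. Arbitrary Horn formulas can be revised with $O(d^2(d+\log mn))$ queries. This takes polynomial time if hypotheses may contain threshold gates, and polynomial time with a satisfiability oracle if they must be Horn formulas.

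**Keywords:** theory revision, Horn formulas, query learning, attribute-efficient learning, Winnow

## 1. Introduction

Suppose that a rule base has a million rules, three of which are slightly wrong. We would like the number of questions needed to repair it to be governed by the three errors. Revision algorithms formalize this wish: their cost should be polynomial in the number $d$ of edits separating the initial formula from the target, and polylogarithmic in the size of the initial formula.

The theoretical study of revision goes back to Mooney (1995). In the query model, Goldsmith et al. (2002) treated monotone DNF, and Goldsmith et al. (2004) revised Horn formulas with $O(dm^3+m^4)$ queries when all edits are deletions. The work closest to ours is that of Goldsmith and Sloan (2005), who allow additions as well. They use $O(dm^3\log n)$ queries for depth-1 acyclic Horn formulas, and $O(m^5+dm^3+d\log n)$ queries for definite Horn formulas with unique heads. They ask about acyclic formulas of greater depth and about Horn formulas in general.

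All three bounds exceed the number $m$ of clauses, even for a single edit. Our bounds are logarithmic in $m$.

### 1.1 Hypotheses and the Number of Clauses

Polynomial dependence on $m$ has been accepted because of $\Omega(m)$ lower bounds that hold already for $d=1$ (Goldsmith et al., 2002, 2004). These bounds concern hypotheses with no more clauses, or terms, than the initial formula. We will see that for acyclic formulas and $d=1$, one additional clause is enough to escape them.

If neither time nor hypothesis size matters, the halving algorithm (Littlestone, 1988) also escapes them, by taking majority votes over all formulas within distance $d$. The number of such formulas is exponential in $d$. The difficulty is to ask few queries with an efficient learner and small hypotheses.

### 1.2 Classes of Horn Formulas Considered

Let $k\le d$ be the number of clauses touched by the edits. Our algorithms are deterministic and know neither $k$ nor $d$. The target may be any Horn formula: heads may change, and new clauses may be opened.

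#### 1.2.1 Acyclic Horn Formulas

Theorem 6 revises an acyclic formula of any depth in polynomial time with
$$O\big(k(d+\log m)(k+\log n)\big)$$
queries. Its hypotheses are Horn formulas with at most $m+k^2$ clauses. The theorem also covers cyclic formulas, at a cost that depends on their largest strongly connected component.

#### 1.2.2 Arbitrary Horn Formulas

Theorem 8 revises every Horn formula in polynomial time with
$$O\big(k(kd+k\log m+d\log n)\big)$$
queries, using small threshold circuits as hypotheses. Theorem 10 obtains the same bound with Horn hypotheses of polynomial size, given a satisfiability oracle. For bounded $k$ this is $O(d\log n+\log m)$, and Section 6 gives a matching lower bound over a wide range of parameters.

In the model of Goldsmith and Sloan no clauses are opened, so $k\le\min(d,m)$. Both displayed bounds are then $O(dm(m+\log n))$. They therefore improve on $O(dm^3\log n)$ even when every clause is wrong. The earlier bounds for unique heads and for deletions only can still be smaller when $\log n$ is very large compared with $m$.

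### 1.3 Techniques and Overview

From Angluin et al. (1992) we take a list of negative examples that shrink by intersection. Each is paired with an intersection of positive examples, as in the version of Arias and Balcázar (2011). Our list accounts only for the edited clauses, so it has length at most $k$.

An example might still shrink $n$ times. To prevent this, we use Winnow (Littlestone, 1988) to predict whether an intersection would change its label. We rely on Winnow's tolerance of attribute errors (see Auer and Warmuth, 1998), which Sloan et al. (2003) used to revise projective DNF. Binary search for relevant variables is standard (Blum et al., 1995; Goldsmith and Sloan, 2005). Section 5.2 follows the certificate idea of exchanging improper hypotheses for membership queries (Hellerstein et al., 1996; Arias et al., 2006).

Section 2 fixes notation, and Section 3 develops what the algorithms have in common. Sections 4 and 5 prove the upper bounds, Section 6 discusses lower bounds, and Section 7 lists open questions.

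## 2. Preliminaries

Let $X$ be a set of $n\ge2$ variables. An *instance* is a subset of $X$, namely the set of variables that are true. A *Horn clause* $B\to h$ has a *body* $B\subseteq X$ and a *head* $h\in X\cup\{\mathbf F\}$, where $\mathbf F$ stands for a missing head. A set $x$ *falsifies* the clause if $B\subseteq x$ and $h\notin x$, and otherwise satisfies it. A *Horn formula* is a conjunction of Horn clauses. Logarithms are to base 2.

A *point* is an instance or the set $\top=X\cup\{\mathbf F\}$, which satisfies every clause. The *label* of a point is positive if it satisfies the target and negative otherwise. We repeatedly use the fact that if two points satisfy a Horn clause, then so does their intersection.

A membership query returns the label of an instance. An equivalence query $\mathrm{EQ}(H)$ returns "correct" or a *counterexample*, an instance on which $H$ and the target disagree (Angluin, 1988).

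The initial formula $\varphi$ has $m\ge1$ clauses. Its *graph* has an edge from each body variable of a clause to the head of that clause. We call $\varphi$ *acyclic* if this graph is, and its *depth* is then the length of a longest path. Let $\sigma$ be the largest size of a strongly connected component. For acyclic formulas $\sigma=1$. In general $\sigma\le m$, because in a component with several vertices every vertex is a head.

### 2.1 Revision

An *edit* deletes a literal, deletes a clause, adds a literal to a clause while keeping it Horn, or opens a new one-literal clause. These operators include those of Goldsmith and Sloan.

Fix any sequence of $d\ge1$ edits that turns $\varphi$ into a formula $\psi$ for the target. Let $k$ be the number of clauses that it changes, deletes or opens. Then $\psi$ consists of the untouched clauses of $\varphi$ and at most $k$ *edited clauses* $c_j=(B_j\to h_j)$.

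Let $A_j$ be the body of the initial clause from which $c_j$ arose, with $A_j=\emptyset$ for an opened clause. Put $e_j=|A_j\setminus B_j|$. A variable is *added* if it lies in some $B_j\setminus A_j$. We have $\sum_j e_j\le d$, and there are at most $d$ added variables.

Our algorithms keep a subformula $\varphi'$ of $\varphi$, and discard a clause from it only when a positive instance falsifies that clause. Untouched clauses are never discarded, so there are at most $k$ discards. A point is *admissible* if it satisfies $\varphi'$. Admissible points remain admissible, and their intersections are admissible. Moreover,

$$\text{every negative admissible point falsifies an edited clause.}\tag{1}$$

### 2.2 Binary Search Among Admissible Instances

An ordinary binary search may reach an instance that is negative only because of an untouched clause. We avoid this by following the graph of $\varphi$.

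**Lemma 1** *Let $b\subset a$ be admissible instances with known, different labels. With at most $\lceil\log n\rceil$ membership queries one can find admissible instances $b\subseteq b'\subset a'\subseteq a$ such that $b'$ has the label of $b$, $a'$ has the label of $a$, and $|a'\setminus b'|\le\sigma$.*

**Proof** List the strongly connected components other than $\{\mathbf F\}$ as $C_1,\dots,C_q$, so that edges between them go from larger to smaller indices. Put $U_p=C_1\cup\dots\cup C_p$ and $y_p=b\cup(a\cap U_p)$. Thus $y_0=b$ and $y_q=a$.

Let $B\to h$ be a clause of $\varphi'$ with $B\subseteq y_p$. Since $a$ is admissible, $h\in a$, and in particular $h\ne\mathbf F$. If $B\subseteq b$, then $h\in b$. Otherwise $B$ meets $U_p$, and the ordering gives $h\in U_p$. In both cases $h\in y_p$, so $y_p$ is admissible.

Bisection now finds $p$ such that $y_{p-1}$ has the label of $b$ and $y_p$ has the label of $a$. Their difference lies in $C_p$. ∎

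We write $\mathrm{SEARCH}(a,b)$ for the resulting set $a'\setminus b'$.

## 3. A Common Framework

### 3.1 Anchors

We maintain pairs of points $(s_1,t_1),\dots,(s_r,t_r)$. The entries are called *anchors*, and an anchor keeps its identity as its value shrinks. The hypothesis is

$$H(x)=\varphi'(x)\wedge\bigwedge_{i=1}^r\big(\mathrm{near}(s_i,x)\Rightarrow\mathrm{near}(t_i,x)\big).\tag{2}$$

Informally, $\mathrm{near}(a,x)$ predicts that $x$ contains everything in $a$ that matters. The procedures PROMOTE and DEMOTE correct this prediction, and they do not alter the anchors. We specify the predicate and the two procedures in Sections 4 and 5.

**Algorithm 1** REVISE($\varphi$)

```
1  φ' := φ;  r := 0
2  while (x := EQ(H)) ≠ "correct" do
3     if x falsifies φ' then
4        discard from φ' every clause that x falsifies
5     else if SCAN(x) = "passed" then
6        r := r + 1;  (s_r, t_r) := (x, ⊤)
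7  return H
```

**Algorithm 2** SCAN($x$). Lines 2 and 6 each ask one membership query.

```
1  for i := 1 to r do
2     if s_i ∩ x is positive then
3        if near(s_i, x) then { PROMOTE(s_i, x); return "updated" }
4     else if not near(s_i, x) then
5        DEMOTE(s_i, x);  s_i := s_i ∩ x;  return "updated"
6     else if t_i ∩ x is negative then
7        PROMOTE(t_i, x);  return "updated"
8     else if not near(t_i, x) then
9        DEMOTE(t_i, x);  t_i := t_i ∩ x;  s_i := s_i ∩ x;  return "updated"
10 return "passed"
```

Line numbers below refer to SCAN.

**Lemma 2** *The following hold throughout REVISE.*

*(a) All anchors are admissible, $s_i\subseteq t_i$, $s_i$ is negative, and $t_i$ is positive.*

*(b) If $i<i'$, then $s_{i'}$ satisfies every clause of $\psi$ whose body is contained in $s_i$.*

*(c) $r\le k$.*

*(d) When PROMOTE$(a,x)$ is called, $a$ and $a\cap x$ have different labels, and $\mathrm{near}(a,x)$ holds.*

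**Proof** Suppose SCAN moves past pair $i$ without returning. Then $x$ satisfies the $i$th implication of (2), and at least one of $s_i\cap x$ and $t_i\cap x$ is positive. If $x$ falsified a clause of $\psi$ with body contained in $s_i$, both intersections would falsify it. Hence

$$x\text{ satisfies every clause of }\psi\text{ whose body is contained in }s_i.\tag{3}$$

We prove (a) and (b) by induction. If SCAN returns "passed", then $H(x)=1$, so the counterexample $x$ is negative. The new pair satisfies (a), and (3) gives (b).

Suppose instead that pair $i$ shrinks at Line 5 or 9. Part (a) follows from the admissibility of $x$ and the queries just asked. Every clause that (b) requires $s_i$ to satisfy is also satisfied by $x$, by (3) for the earlier pairs. It is therefore satisfied by $s_i\cap x$. For the later pairs, shrinking $s_i$ only removes requirements.

By (1), each $s_i$ falsifies an edited clause. By (b), no two of them falsify the same one. This proves (c).

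In (d), the claim about labels follows from (a), and nearness is tested explicitly at Line 3. At Line 7, $t_i$ is positive and $t_i\cap x$ is negative, so $x$ is negative and $H(x)=1$. Since $\mathrm{near}(s_i,x)$ holds there, so does $\mathrm{near}(t_i,x)$. ∎

Let $P$ and $D$ be the numbers of *promotions* and *demotions*, that is, calls of the two procedures. At most $k$ rounds discard clauses, and at most $k$ create a pair. Apart from queries inside the two procedures, the total number of queries is therefore at most

$$(2k+1)(P+D+2k+1).\tag{4}$$

### 3.2 Features and Weights

A *feature* is a pair $(A,e)$, where $A\subseteq X\cup\{\mathbf F\}$ and $e\ge0$ is an integer. Each feature has a positive weight, which is shared by all anchors. For $Z\subseteq a$, the feature is *active on* $(a,Z)$ if
$$|A\setminus a|\le e\quad\text{and}\quad A\cap Z\ne\emptyset.$$
Let $w(a,Z)$ be the total weight of the features active on $(a,Z)$.

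For each body $A$ of the original formula $\varphi$ and each $0\le e\le n$, we use a *body feature* $(A,e)$ with initial weight $2^{-e-1}/m$. These weights sum to less than 1. The features $(A_j,e_j)$ with $A_j\neq\emptyset$ are called *relevant*. If $B_j\subseteq a$, then $|A_j\setminus a|\le e_j$. Consequently,

$$\begin{gathered}\text{if }B_j\subseteq a\text{ and }B_j\cap Z\ne\emptyset,\text{ then }Z\text{ contains an added variable}\\ \text{or a relevant body feature is active on }(a,Z).\end{gathered}\tag{5}$$

**Lemma 3** *Suppose weights change in only two ways: a weight below 2 may be doubled, and a call DEMOTE$(a,x)$ may halve the weights of the features active on $(a,a\setminus x)$. Then a feature $(A,e)$ of initial weight $w_0\le1$ is doubled at most $\log(4/w_0)+2k(e+1)$ times. In particular, the relevant body features are doubled $O(k(d+\log m))$ times in total.*

**Proof** When DEMOTE$(a,x)$ halves the feature, we have $|A\setminus a|\le e$, and $A$ meets $a\setminus x$. The anchor is then replaced by $a\cap x$, so $|A\setminus a|$ increases. This quantity never decreases. Each of the at most $2k$ anchors therefore causes at most $e+1$ halvings. The weight always stays below 4, which gives the first claim.

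For the second claim, use $k\le d$ to obtain
$$\sum_j\big(\log m+e_j+3+2k(e_j+1)\big)=O(k(d+\log m)).\qquad∎$$

## 4. Acyclic Horn Formulas

The algorithm of this section works for every $\varphi$, and we analyze it in terms of $\sigma$. The acyclic case is $\sigma=1$.

### 4.1 Algorithm and Analysis

Besides the body features, we keep a set $G$ of candidate heads, initially $\{\mathbf F\}$. Each pair also has a set $K_i$ of marked variables, initially empty. Define
$$\mathrm{core}(s_i)=\{v\in s_i: v\in K_i\text{ or }w(s_i,\{v\})\ge1\},\qquad \mathrm{core}(t_i)=t_i\cap G.$$
Let $\mathrm{near}(a,x)$ mean $\mathrm{core}(a)\subseteq x$. Then (2) is the Horn formula consisting of $\varphi'$ and the clauses $\mathrm{core}(s_i)\to h$ for $h\in\mathrm{core}(t_i)$. When $t_i=\top$ we write only the clause with head $\mathbf F$, which implies the others.

**Algorithm 3** COREREVISE is REVISE with the following procedures.

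```
PROMOTE(s_i, x):  Δ := SEARCH(s_i, s_i ∩ x);  K_i := K_i ∪ Δ
                  double the features active on (s_i, Δ)
PROMOTE(t_i, x):  Δ := SEARCH(t_i, t_i ∩ x);  G := G ∪ Δ
DEMOTE(s_i, x):   halve the features active on (s_i, s_i \ x)
DEMOTE(t_i, x):   do nothing
```

By Lemma 2(d), a promoted anchor $a$ has $\mathrm{core}(a)\subseteq x$. Since $\mathbf F\in G$, this excludes $a=\top$, so Lemma 1 applies. Since $\Delta\subseteq a\setminus x$, it also shows that before the update

$$\Delta\cap\mathrm{core}(a)=\emptyset.\tag{6}$$

**Lemma 4** *There are at most $k$ promotions of the anchors $t_i$, and $O(k(d+\log m))$ promotions of the anchors $s_i$. Each promotion raises the total weight by less than $\sigma$.*

**Proof** Let $a'$ and $b'$ be the instances found by SEARCH, so that $\Delta=a'\setminus b'$.

In a promotion of $t_i$, the instance $b'$ is negative, so it falsifies some $c_j$ by (1). Its superset $a'$ is positive, so $h_j\in\Delta$. By (6), $h_j$ was not yet in $G$. This can happen at most $k$ times.

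In a promotion of $s_i$, (6) gives $w(s_i,\{v\})<1$ for every $v\in\Delta$. Thus each doubled feature has weight below 1, and together they have weight below $\sigma$. In particular, Lemma 3 applies.

Here $a'$ is negative and falsifies some $c_j$, while its subset $b'$ does not. Hence $B_j\subseteq s_i$ and $B_j$ meets $\Delta$. By (5), either a relevant body feature is doubled or $\Delta$ contains an added variable. Lemma 3 bounds the number of promotions of the first kind. In a promotion of the second kind, the added variable is new to $K_i$ by (6). There are at most $kd$ of those. ∎

**Lemma 5** *There are $O(\sigma k(d+\log m))$ demotions.*

**Proof** By Lemma 4, $|G|\le1+\sigma k$ at all times. After each demotion of $t_i$, an element of $G$ leaves $t_i$ permanently. So there are at most $k(1+\sigma k)$ such demotions.

In a demotion of $s_i$, there is a variable $v\in\mathrm{core}(s_i)\setminus x$. If $v\in K_i$, a marked variable leaves $s_i$ permanently. This happens at most $\sigma P$ times, since each promotion places at most $\sigma$ marks.

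Otherwise $w(s_i,s_i\setminus x)\ge w(s_i,\{v\})\ge1$, and the total weight falls by at least $1/2$. The total weight starts below 1, stays positive, and gains at most $\sigma P$. This case therefore occurs at most $2(1+\sigma P)$ times. Now apply Lemma 4. ∎

**Theorem 6** *COREREVISE revises any Horn formula in time polynomial in $m$, $n$ and $d$, with*
$$O\big(k(d+\log m)(\sigma k+\log n)\big)$$
*queries. Its hypotheses, including its output, are Horn formulas with at most $m+\sigma k^2$ clauses. For acyclic initial formulas of any depth, these bounds hold with $\sigma=1$.*

**Proof** By Lemmas 4 and 5 the algorithm stops, and it stops only on the answer "correct". The query bound follows by adding the $P\lceil\log n\rceil$ queries of SEARCH to (4). Each of the at most $k$ pairs contributes at most $\sigma k$ clauses.

There are at most $m(n+1)$ features. Each weight is its initial value times $2^z$ for an integer $z$ with $|z|\le P+D$. All computations therefore take polynomial time. ∎

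Suppose that no variable occurs both as a head and in a body of $\varphi\wedge\psi$. Then every $\Delta$ is a singleton. By the proof of Lemma 4, marked variables belong to target bodies and $G\setminus\{\mathbf F\}$ consists of target heads. In this case all hypotheses are acyclic of depth at most 1.

### 4.2 An Example Run of COREREVISE

Let
$$\varphi=(v_1\to v_2)\wedge(v_2\to v_3),\qquad\psi=(v_1\to v_2)\wedge(v_2\wedge v_4\to v_3).$$
Let SEARCH use the order $v_3,v_2,v_1,v_4$. One possible sequence of counterexamples is the following.

1. The positive instance $\{v_1,v_2\}$ causes $v_2\to v_3$ to be discarded.
2. The negative instance $\{v_1,v_2,v_4\}$ becomes $s_1$, with $t_1=\top$. The pair contributes the clause $\emptyset\to\mathbf F$.
3. The positive instance $\emptyset$ causes a promotion of $s_1$, which marks $v_4$. The clause becomes $v_4\to\mathbf F$.
4. The positive instance $\{v_4\}$ causes a promotion that marks $v_2$. The clause becomes $v_2\wedge v_4\to\mathbf F$.
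5. The positive instance $\{v_2,v_3,v_4\}$ reaches Line 9. Now $s_1=\{v_2,v_4\}$ and $t_1=\{v_2,v_3,v_4\}$. Since $\mathrm{core}(t_1)$ is empty, the pair contributes no clause.
6. The negative instance $\{v_2,v_4\}$ reaches Line 7, and $v_3$ enters $G$.

The hypothesis is now $\psi$.

## 5. Arbitrary Horn Formulas

When $\sigma$ is large, binary search may fail to isolate a small set of variables. We therefore dispense with it, and let the weights find added variables and heads as well.

### 5.1 Algorithm and Analysis

In addition to the body features, we use a separate *variable feature* $(\{v\},0)$ for each $v\in X\cup\{\mathbf F\}$, with initial weight $1/(n+1)$. It is *relevant* if $v$ is an added variable or one of the heads $h_j$. Put
$$\delta(a,x)=w(a,a\setminus x),$$
and let $\mathrm{near}(a,x)$ mean $\delta(a,x)<1$. For fixed $a$, this predicate is a threshold gate over disjunctions of negated variables. Thus (2) is a circuit of polynomial size with at most $2k$ threshold gates.

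**Algorithm 4** THRESHOLDREVISE is REVISE with the following procedures for all anchors.

```
PROMOTE(a, x):  double the features active on (a, a \ x)
DEMOTE(a, x):   halve the features active on (a, a \ x)
```

By Lemma 2(d), every promotion has $\delta(a,x)<1$. We state the next lemma with some slack, for use in Section 5.2.

**Lemma 7** *If every promotion has $\delta(a,x)<2$, then $P+D=O(kd+k\log m+d\log n)$.*

**Proof** We first show that every promotion doubles a relevant feature.

If $s_i$ is promoted, it falsifies some $c_j$ by (1), while $s_i\cap x$ does not. So $B_j\subseteq s_i$ and $B_j$ meets $s_i\setminus x$. By (5), a relevant variable feature or a relevant body feature is doubled.

If $t_i$ is promoted, then $t_i\cap x$ falsifies some $c_j$, while $t_i$ does not. So $h_j\in t_i\setminus x$, and the feature of $h_j$ is doubled. This includes the case $t_i=\top$.

The assumption of the lemma allows us to apply Lemma 3. There are at most $d+k$ relevant variable features, so
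$$P\le O(k(d+\log m))+(d+k)\big(\log(4n+4)+2k\big)=O(kd+k\log m+d\log n).$$

The total weight starts below 2. A promotion adds less than 2 to it. A demotion has $\delta(a,x)\ge1$ and so removes at least $1/2$. Hence $D\le4+4P$. ∎

**Theorem 8** *THRESHOLDREVISE revises any Horn formula in time polynomial in $m$, $n$ and $d$, with*
$$O\big(k(kd+k\log m+d\log n)\big)$$
*queries. Its hypotheses, including its output, are circuits of the form (2).*

**Proof** The two procedures ask no queries, so Lemma 7 and (4) give the query bound. Correctness and running time follow as in Theorem 6. ∎

### 5.2 Returning to Horn Hypotheses

We show that either (2) is equivalent to a small Horn formula, or the learner can make progress without an equivalence query.

Let $L_i$ be the set of instances satisfying $\varphi'$ and the first $i-1$ implications of (2). Put
$$S_i=\{x\in L_i:\delta(s_i,x)<1\},\qquad T_i=\{x\in S_i:\delta(t_i,x)<1\}.$$
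An instance $x$ is *borderline at* $s_i$ if $x\in L_i$ and $1\le\delta(s_i,x)<2$. It is *borderline at* $t_i$ if $x\in S_i$ and $1\le\delta(t_i,x)<2$.

**Lemma 9** *If there is no borderline instance, then $H$ is equivalent to a Horn formula with at most $m+kn$ clauses. This formula can be computed in polynomial time with a satisfiability oracle.*

**Proof** Enlarging $x$ cannot increase $\delta(a,x)$. A feature active on $(a,a\setminus(x\cap y))$ is active on $(a,a\setminus x)$ or on $(a,a\setminus y)$. Therefore
$$\delta(a,x\cap y)\le\delta(a,x)+\delta(a,y).$$

We construct a Horn formula for each $L_i$ by induction, starting with $\varphi'$ for $L_1$. Suppose $L_i$ has one, so that it is closed under intersection. If $x,y\in S_i$, then $x\cap y\in L_i$ and $\delta(s_i,x\cap y)<2$. As $x\cap y$ is not borderline, it belongs to $S_i$. Thus $S_i$ is closed under intersection, and the same argument then applies to $T_i$.

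Let $b_i=\bigcap S_i$ and $u_i=\bigcap T_i$, where the intersection of the empty family is $\top$. Closure under intersection and monotonicity give
$$S_i=\{x\in L_i:b_i\subseteq x\},\qquad T_i=\{x\in S_i:u_i\subseteq x\}.$$
So $L_{i+1}$ consists of those $x\in L_i$ for which $b_i\subseteq x$ implies $u_i\subseteq x$.

If $b_i=\top$, this condition needs no clause. Otherwise it is expressed by $b_i\to\mathbf F$ when $u_i=\top$, and by the at most $n$ clauses $b_i\to h$, $h\in u_i$, when $u_i\ne\top$. This completes the induction, and $L_{r+1}$ is the set of instances satisfying $H$.

Membership in $S_i$ and $T_i$ is decidable in polynomial time. The oracle can thus decide whether either set is empty, and whether it has a member omitting a given variable. These answers determine $b_i$ and $u_i$. ∎

**Theorem 10** *Any Horn formula can be revised with $O(k(kd+k\log m+d\log n))$ queries, using only Horn hypotheses with at most $m+kn$ clauses. The algorithm runs in polynomial time with a satisfiability oracle.*

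**Proof** Modify THRESHOLDREVISE in two ways. First, replace the test at Line 3 by $\delta(s_i,x)<2$. Second, begin each round by using the satisfiability oracle to look for a borderline instance. If there is one, the round consists of running SCAN on it. Otherwise, carry out an ordinary round, presenting $H$ as the Horn formula of Lemma 9.

We claim that on a borderline instance $x$, SCAN returns "updated", and that any promotion has $\delta<2$. The bound on $\delta$ is immediate at Line 3. Let $x$ be borderline at an anchor of pair $i$. If SCAN executes Line 7 at an earlier pair, then $\delta<1$ there, because $x$ satisfies that pair's implication.

Suppose SCAN reaches pair $i$. If $x$ is borderline at $s_i$, it returns at Line 3 or 5. If $x$ is borderline at $t_i$, it returns at Line 3, 7 or 9, and at Line 7 we have $\delta(t_i,x)<2$. This proves the claim.

In particular, only counterexamples create new pairs. An instance that moves past a pair still satisfies that pair's implication and (3). The proof of Lemma 2(a)–(c) is therefore unchanged, and a promoted anchor $a$ still differs in label from $a\cap x$. Promotions on counterexamples have $\delta<2$, by the new test at Line 3 and by the argument of Lemma 2(d) at Line 7. Thus Lemma 7 and (4) apply as before. ∎

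## 6. Lower Bounds

The additional clauses in Theorem 6 cannot all be avoided. The following bound is essentially that of Goldsmith et al. (2002, 2004). We include the argument to show where the size of the hypothesis enters.

**Proposition 11** *For each $m\ge2$ there is a depth-1 acyclic formula with $m$ clauses and $2m$ variables that requires at least $m-1$ queries to revise at distance 1, if hypotheses are Horn formulas with at most $m$ clauses.*

**Proof** Let $U=\{u_1,\dots,u_m\}$. Clause $i$ of $\varphi$ has body $(U\setminus\{u_i\})\cup\{y_i\}$ and head $\mathbf F$. Target $\psi_i$ is obtained by deleting $y_i$. We answer each query so as to eliminate at most one target.

An instance containing $U$ is negative for all targets. On any other instance, at most one target disagrees with $\varphi$. This handles membership queries.

The $m$ bodies and $U$ are negative for all targets. If a hypothesis accepts one of these $m+1$ instances, return it. Otherwise two of them falsify the same clause of the hypothesis, and so does their intersection. Return that intersection, which is positive for all but at most one target. ∎

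With $m+1$ clauses allowed, Theorem 6 revises this formula with $O(\log^2m)$ queries.

For unrestricted hypotheses we use a theorem of Maass and Turán (1992): learning a class of Vapnik–Chervonenkis dimension $V$ with membership and arbitrary equivalence queries requires $\Omega(V)$ queries.

**Proposition 12** *Let $1\le k\le d\le n/4$, $k\le m/2$ and $n\ge k+1+2\log m$. Some depth-1 acyclic formula with at most $m$ clauses requires $\Omega(d\log(n/d)+k\log(m/k))$ queries to revise under at most $d$ edits to at most $k$ clauses, whatever hypotheses are allowed.*

**Proof** It suffices to obtain each term separately.

For the first term we use a standard construction (Littlestone, 1988). Let $\varphi=(z\to\mathbf F)$ and $p=\lfloor\log((n-1)/d)\rfloor$. Take $d$ disjoint blocks of other variables, each indexed by $\{0,1\}^p$. A target adds one variable from each block to the body. For a block $g$ and a position $b$, remove from $X$ the variables of block $g$ whose bit $b$ is 0. This instance is negative exactly when the variable chosen from block $g$ has bit $b$ equal to 1. These $dp$ instances are shattered.

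For the second term, let $p=\lfloor\log(m/k)\rfloor$. For each $1\le g\le k$ and $\alpha\in\{0,1\}^p$, take the clause
$$y\wedge z_g\wedge v_{1,\alpha_1}\wedge\dots\wedge v_{p,\alpha_p}\to\mathbf F.$$
A target deletes $y$ from one clause for each $g$. Consider the instance consisting of $z_g$ and all the $v$-variables except $v_{b,0}$. It is negative exactly when the clause chosen for $g$ has $\alpha_b=1$. These $kp$ instances are shattered. ∎

In this range of parameters, Theorems 8 and 10 are optimal up to a constant factor when $k$ is bounded and $d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

## 7. Conclusions and Open Questions

Horn formulas can be revised under additions and deletions with a number of queries that is polynomial in the number of edits and logarithmic in the size of the formula. For acyclic formulas we achieve a polylogarithmic bound together with both polynomial time and Horn hypotheses.

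For formulas with large strongly connected components we achieve it with either one of these two properties. Can both be had at once? By Theorem 10, a negative answer would imply $\mathrm P\ne\mathrm{NP}$. It also remains to determine the best dependence on $k$ for polynomial-time learners, and whether $O(k)$ additional clauses suffice in the acyclic case.
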